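\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\vec{n}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title[Mean Field Games of Controls with Boundary Conditions]{A Short Proof of Well-Posedness for Mean Field Games of Controls with Dirichlet \& Neumann Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the well-posedness results of Graber and Rosengartner for second-order mean field games of controls with Dirichlet or Neumann boundary conditions. The Hamiltonian has growth of order $q>1$, with $q\le2$ in the Dirichlet case, and the coupling either is monotone or satisfies contraction and smallness conditions. One gradient estimate and one fixed-point map give strong solutions in all four cases, and the domain need not be convex. For non-monotone H\"older data the value function is classical, except possibly at the terminal corner of the Dirichlet problem, an exception that cannot be removed. Uniqueness holds when all couplings are monotone, or for Lipschitz data and a short horizon.
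\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria among a continuum of small agents. An equilibrium solves a backward Hamilton-Jacobi (HJ) equation for the value function $u$, coupled to a forward Fokker-Planck (FP) equation for the density $m$. In a mean field game of controls (MFGC), costs also depend on what the other agents are doing, through the joint law $\mu$ of states and controls \cite{GPV,CL}. Since $\mu$ is determined by $Du$, the HJ equation becomes nonlocal in the gradient, and the central difficulty is to bound $Du$.

Kobeissi obtained such bounds in the absence of a boundary, under smallness conditions in \cite{K1} and under Lasry-Lions monotonicity in \cite{K2}. On bounded domains, Bongini and Salvarani \cite{BS} studied absorption with bounded controls, and Bo, Wang, and Yu \cite{BWY} studied reflection by probabilistic methods. The fixed-point relation for $\mu$ has recently been examined for its own sake in \cite{LLLM}. The work closest to ours is that of Graber and Rosengartner \cite{GR}, whose main result is well-posedness for both of Kobeissi's classes under Dirichlet conditions and, on convex domains, under Neumann conditions. They develop the two classes separately, each with its own homotopy and Bernstein computation. Their argument also uses third derivatives of $u$, an approximation step for strong solutions, Moser iteration and H\"older estimates for $m$, and reflected diffusions.

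Here we prove that result without any of these tools. We assume growth of order $q>1$ (with $q\le2$ in the Dirichlet case) and either smallness or monotonicity, as specified in Section \ref{sec:assms}. Both hypotheses show that $u$ and the total energy of the controls are bounded, and from then on the two classes are treated together. The key step is the inequality
\begin{equation}\label{eq:intro}
|Du(t,x)|^2\le B^2e^{-kd(x)}+C_kM^{4/3},\qquad M=1+\|Du\|_\infty,
\end{equation}
where $d$ is the distance to the boundary and $k$ is any large number. In the Neumann case it holds with $B=M/2$, which bounds $M$ at once, whether or not the domain is convex. In the Dirichlet case it holds with $B$ equal to the maximum of $|Du|$ on the boundary. A barrier bounds $B^2$ by $C(1+\sup_t\int|Du|^2m)$, and an entropy estimate shows that a thin boundary layer carries little mass. Thus \eqref{eq:intro} closes in this case too.

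Our hypotheses are implied by those of \cite[Sections 2--4]{GR}, and we recover the conclusions stated there with one necessary correction. A classical solution of the Dirichlet problem need not be $C^{1,2}$ at $\{T\}\times\partial\Omega$ (Remark \ref{rmk:corner}). The last section of \cite{GR} concerns a different system, with invariance constraints in place of boundary conditions, which we do not treat (see Remark \ref{rmk:invariance}).

Several ingredients are borrowed. The estimates of Sections \ref{sec:mu} and \ref{sec:u}, including the comparison with the zero control, are condensed from \cite{K1,K2,GR}. So is the idea of offsetting $D_xH$ by $p\cdot D_pH-H$ after adding to $u$ a time integral of the energy. The uniqueness arguments follow \cite{LL,CL,K1,K2}. We prove \eqref{eq:intro} by doubling variables, in the manner of Barles's weak Bernstein method \cite{B1,B2}. Correcting for a nonconvex Neumann boundary by an auxiliary function is familiar for a single equation (see e.g.\ \cite{DS}), and the barrier and the entropy inequality are classical (see e.g.\ \cite{LSU,P}). Our contribution is the estimate \eqref{eq:intro} and the way it is combined with these facts.

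After the preliminaries below, Section \ref{sec:existence} establishes existence (Theorem \ref{thm:existence}) and classical regularity (Theorem \ref{thm:classical}). Section \ref{sec:uniqueness} is devoted to uniqueness (Theorems \ref{thm:uniq1} and \ref{thm:uniq2}).

\subsection{Notation and Preliminaries}

Fix $\nu,T>0$, $\beta\in(0,1)$, $q>1$, and $q'=q/(q-1)$. Let $\Omega\subset\R^n$ be a bounded $C^{2+\beta}$ domain with outward normal $\n$, and set $Q=[0,T]\times\Ob$ and $\Sigma=[0,T]\times\partial\Omega$. Let $d\in C^2(\Ob)$ be positive in $\Omega$ and equal to the distance to $\partial\Omega$ near $\partial\Omega$. By the exterior ball condition there is $\kappa\ge0$ with
\begin{equation}\label{eq:kappa}
(y-x)\cdot\n(x)\le\kappa|x-y|^2\qquad\text{for }x\in\partial\Omega,\ y\in\Ob.
\end{equation}
We write $D=D_x$, and $C^{0,1}(Q)$ for the continuous functions with continuous spatial gradient. The spaces $C^{1,2}$, $C^{\gamma/2,\gamma}$, and $W^{1,2}_r$ are the usual parabolic ones, while $C^\gamma(Q)$ is the ordinary H\"older space. Let $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1(\Omega)$ in the Neumann case.

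All measures are nonnegative, with mass at most $1$ in the Dirichlet case and equal to $1$ in the Neumann case. Among them, $\D$ denotes those on $\Omega$ with an $L^2$ density, and $\M_R$ those on $\Ob\times\{|a|\le R\}$. We put
$$d^*(\mu_1,\mu_2)=\sup\Big\{\int\varphi\,d(\mu_1-\mu_2):|\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\},\qquad\Lambda(\mu)=\Big(\int|a|^{q'}d\mu(x,a)\Big)^{1/q'}.$$
The space $(\M_R,d^*)$ is compact, and for probability measures in it $d^*$ is equivalent to the Wasserstein distance. Functions of $\mu$ are defined on $\bigcup_R\M_R$, and are called continuous if they are continuous on each $\M_R$. We only evaluate them at measures whose first marginal lies in $\D$.

Let $P=-\partial_t-\nu\Delta$. Consider $Pv=F$, $v(T)=\phi$, with the homogeneous Dirichlet or Neumann condition, where $\phi\in C^{2+\beta}(\Ob)$ satisfies that condition and $F$ is bounded. We use the following standard facts.
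\begin{enumerate}
\item[(L1)] There is a unique solution in $W^{1,2}_2(Q)$. It lies in $W^{1,2}_r(Q)$ for all $r<\infty$, and $\|v\|_{C^{1/3}(Q)}+\|Dv\|_{C^{1/3}(Q)}\le C(\|F\|_\infty+\|\phi\|_{C^2})$ \cite[Section IV.9, Lemma II.3.3]{LSU}.
\item[(L2)] If $F$ is H\"older continuous on $Q$ and, in the Dirichlet case, $\nu\Delta\phi+F(T)=0$ on $\partial\Omega$, then $v\in C^{1,2}(Q)$ \cite[Theorems IV.5.2, IV.5.3]{LSU}.
\item[(L3)] For $T\le1$ we have $\|Dv\|_\infty\le C(\|\phi\|_{C^{1+\beta}}+\sqrt T\|F\|_\infty)$, with $C$ independent of $T$. This is Duhamel's formula together with the heat semigroup bounds of \cite[Sections 3.1.5, 5.1.2]{Lun}.
\end{enumerate}

We also use the weak maximum principle for $P+b\cdot D$, with $b$ bounded, in the class $W^{1,2}_2$. It has the following consequence, which spares us second derivatives.
\begin{enumerate}
\item[(L4)] Let $v\in W^{1,2}_2$ and $Pv$ be continuous on $[t_0,t_0+r]\times\overline B_r(x_0)$. If $v$ attains its maximum at $(t_0,x_0)$, then $Pv(t_0,x_0)\ge0$.
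\end{enumerate}
Indeed, otherwise $v-\delta(t-t_0+|x-x_0|^2)$ would be a subsolution for small $r$ and $\delta$, with a strict maximum at $(t_0,x_0)$.

Fixed points will come from Schaefer's form of the Leray-Schauder theorem \cite[Theorem 11.3]{GT}: a continuous compact map $\mathcal T$ of a Banach space into itself has a fixed point if the solutions of $x=\sigma\mathcal Tx$, $0<\sigma\le1$, form a bounded set.

\subsection{The System of PDE}

We study
\begin{equation}\label{eq:MFGC}
\begin{cases}
-u_t-\nu\Delta u+H(t,x,Du,\mu(t))=f(t,x,m(t)),&(t,x)\in Q,\\
m_t-\nu\Delta m+\nabla\cdot(m\alpha)=0,&(t,x)\in Q,\\
\alpha=-D_pH(t,x,Du,\mu(t)),\quad\mu(t)=(I,\alpha(t))\#m(t),&t\in[0,T],\\
u(T,x)=g(x,m(T)),\quad m(0,x)=m_0(x),&x\in\Omega,
\end{cases}
\end{equation}
with either the Dirichlet conditions $u=m=0$ or the Neumann conditions $\partial_{\n}u=\nu\partial_{\n}m-m\alpha\cdot\n=0$ on $\Sigma$. Throughout, $m_0\in\D$ has mass $1$.

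Given a bounded drift $b$, we denote by $m^b\in L^2(0,T;V)\cap H^1(0,T;V^*)\subset C([0,T];L^2)$ the solution of
\begin{equation}\label{eq:FP}
\langle m_t,\varphi\rangle+\int_\Omega(\nu Dm-mb)\cdot D\varphi\,dx=0\quad(\varphi\in V,\text{ a.e. }t),\qquad m(0)=m_0.
\end{equation}
It exists and is unique by the Galerkin method.

\begin{definition}
A strong solution of \eqref{eq:MFGC} is a triple $(u,m,\mu)$ with $u\in C^{0,1}(Q)\cap W^{1,2}_2(Q)$, $\mu\in C([0,T];\M_R)$ for some $R$, and $m=m^\alpha$, such that the HJ equation holds a.e.\ and the third line of \eqref{eq:MFGC} and the boundary and terminal conditions on $u$ hold pointwise.
\end{definition}

If $u\in W^{1,2}_2(Q)$ satisfies the boundary condition, taking $\varphi=u(t)$ in \eqref{eq:FP} gives the duality identity
\begin{equation}\label{eq:duality}
\int_\Omega u(0)m_0=\int_\Omega u(T)m^b(T)+\iint_Q(Pu-b\cdot Du)\,m^b.
\end{equation}
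Everything else we need about the FP equation is contained in the next lemma.

\begin{lemma}\label{lem:FP}
Let $\|b\|_\infty,\|\tilde b\|_\infty\le R$ and $m=m^b$. Then $m(t)\in\D$ for all $t$, and
\begin{gather}
\int_\Omega m(t)\log(1+m(t))\le1+\|m_0\|_{L^2}^2+\frac1{4\nu}\iint_Q|b|^2m,\label{eq:entropy}\\
\|m(t)\|_{L^2}\le C_R,\qquad\|m^b(t)-m^{\tilde b}(t)\|_{L^2}\le C_R\sqrt T\,\|b-\tilde b\|_\infty,\label{eq:stab}\\
\Big|\int_\Omega\psi\,(m(t)-m(s))\Big|\le C_R\|\psi\|_{C^\gamma(\Ob)}|t-s|^{\gamma/4}\qquad(0<\gamma\le\tfrac12).\label{eq:time}
\end{gather}
In particular $d^*(m(t),m(s))\le C_R|t-s|^{1/8}$. The constant $C_R$ depends on $T$ only through an upper bound.
\end{lemma}

\begin{proof}
Let $\Psi'$ be nondecreasing, Lipschitz, and piecewise $C^1$, with $\Psi(0)=\Psi'(0)=0$. Testing with $\Psi'(m)$ and using Young's inequality gives
$$\frac d{dt}\int_\Omega\Psi(m)\le\frac1{4\nu}\int_\Omega\Psi''(m)m^2|b|^2.$$
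The choice $\Psi=s_-^2$ and Gronwall's lemma give $m\ge0$. The choice $\Psi'=\min(s_+/\eps,1)$, with $\eps\to0$, gives $\int m(t)\le1$. In the Neumann case $\varphi=1$ shows that mass is conserved. The choice $\Psi'=\log(1+s_+)$ gives \eqref{eq:entropy}.

Testing the equations for $m$ and $m^b-m^{\tilde b}$ with these same functions gives \eqref{eq:stab} and a bound for $m$ in $L^2(0,T;V)$. Hence $m_t$ is bounded in $L^2(0,T;V^*)$.

Finally, let $\|\psi\|_{C^\gamma}=1$. Set $\psi$ equal to zero within distance $2\delta$ of $\partial\Omega$ and mollify at scale $\delta$. The result $\psi_\delta\in H_0^1$ satisfies $\|\psi-\psi_\delta\|_{L^2}\le C\delta^\gamma$ and $\|\psi_\delta\|_{H^1}\le C/\delta$. So the left side of \eqref{eq:time} is at most $C_R(\delta^\gamma+\delta^{-1}|t-s|^{1/2})$, and we take $\delta=|t-s|^{1/4}$.
\end{proof}

\section{Existence with Monotone or Non-Monotone Coupling}\label{sec:existence}

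\subsection{Assumptions}\label{sec:assms}

The first assumption is in force for the rest of the paper. Throughout this section we also require $q\le2$ in the Dirichlet case.

\begin{assumption}\label{A:data}
For $\rho\in\D$, the function $g(\cdot,\rho)$ satisfies the boundary condition imposed on $u$. The norms of $g(\cdot,\rho)$ in $C^{2+\beta}(\Ob)$ and of $f(\cdot,\cdot,\rho)$ in $C^{\beta/2,1+\beta}(Q)$ are bounded independently of $\rho$. The maps $\rho\mapsto g(\cdot,\rho)\in L^2(\Omega)$ and $\rho\mapsto f(\cdot,\cdot,\rho)\in L^2(Q)$ are continuous for the $L^2$ norm on $\D$.
\end{assumption}

By Arzel\`a-Ascoli, $\rho\mapsto f(\cdot,\cdot,\rho)$ is then continuous into $C^{0,1}(Q)$. Hence $f(t,x,m(t))$ belongs to $C^{0,1}(Q)$ for every solution $m$ of \eqref{eq:FP}.

By the \emph{non-monotone case} we mean that the next two assumptions hold.

\begin{assumption}\label{A:H}
The functions $H,D_xH,D_pH$ are continuous, and
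\begin{align*}
|D_pH|&\le C_0(1+|p|^{q-1})+\lambda_0\Lambda(\mu),&|H(t,x,0,\mu)|&\le C_0+\lambda_2\Lambda(\mu)^{q'},\\
p\cdot D_pH-H&\ge C_0^{-1}\big(|p|^q-\lambda_1\Lambda(\mu)^{q'}\big)-C_0,&|D_xH|&\le C_0\big(1+|p|^q+\Lambda(\mu)^{q'}\big),
\end{align*}
where $\lambda_0\in[0,1)$, $\lambda_1,\lambda_2\ge0$, and $C_0(\lambda_1+C_0\lambda_2)^{1/q'}<1-\lambda_0$.
\end{assumption}

\begin{assumption}\label{A:contraction}
There is $L_1<1$ such that, for $\rho\in\D$ and $\alpha_1,\alpha_2\in C(\Ob;\R^n)$,
$$|D_pH(t,x,p,(I,\alpha_1)\#\rho)-D_pH(t,x,p,(I,\alpha_2)\#\rho)|\le L_1\|\alpha_1-\alpha_2\|_\infty.$$
\end{assumption}

By the \emph{monotone case} we mean that the following two hold instead.

\begin{assumption}\label{A:L}
The Hamiltonian is given by
\begin{equation}\label{eq:Legendre}
H(t,x,p,\mu)=\max_{a\in\R^n}\{-p\cdot a-L(t,x,a,\mu)\},
\end{equation}
with a unique maximizer. The functions $L$ and $D_xL$ are continuous, and
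$$L\ge C_0^{-1}|a|^{q'}-C_0\big(1+\Lambda(\mu)^{q'}\big),\qquad|L|+|D_xL|\le C_0\big(1+|a|^{q'}+\Lambda(\mu)^{q'}\big).$$
\end{assumption}

\begin{assumption}\label{A:mono}
For all $t,\mu_1,\mu_2$, we have $\int\big(L(t,x,a,\mu_1)-L(t,x,a,\mu_2)\big)\,d(\mu_1-\mu_2)(x,a)\ge0$.
\end{assumption}

The last assumption is needed only for classical solutions.

\begin{assumption}\label{A:Holder}
We have $f=0$. For each $R$, uniformly over $|p|\le R$, $\mu\in\M_R$, and $\|\alpha\|_\infty\le R$, the following are H\"older continuous: $H$ in $(t,\mu)$; $D_pH$ in $(t,x,p)$; and $D_pH(t,x,p,(I,\alpha)\#\rho)$ in $\rho\in(\D,d^*)$.
\end{assumption}

In \cite{GR}, A\ref{A:H} and A\ref{A:contraction} are stated with $L^{q_0}$ norms of the controls, $q_0\le q'$. Those versions imply ours because all masses are at most $1$.

Until Section \ref{sec:bootstrap} we assume that one of the two cases holds. The constants $c,C>0$ depend only on the data, and $C_k$ may also depend on a parameter $k$. In Sections \ref{sec:H}--\ref{sec:gradient} they depend on $T$ only through an upper bound.

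\subsection{Estimates on the Hamiltonian}\label{sec:H}

The two cases share the following structure; cf.\ \cite{K2}.

\begin{lemma}\label{lem:H}
The functions $H,D_xH,D_pH$ are continuous and, with $h=1+\Lambda(\mu)^{q'}$,
\begin{equation}\label{eq:structure}
|H|+|D_xH|+|D_pH|^{q'}\le C(|p|^q+h),\qquad p\cdot D_pH-H\ge c|p|^q-Ch.
\end{equation}
In the monotone case, the maximizer in \eqref{eq:Legendre} is $-D_pH$, and $L$ is convex in $a$.
\end{lemma}

\begin{proof}
In the non-monotone case only the bound on $|H|$ is new. It follows by integrating $D_pH$ from $0$ to $p$.

In the monotone case let $a$ be the maximizer, and suppress $(t,x,\mu)$. From $L(a)+p\cdot a\le L(0)$ we get $|a|^{q'}\le C(|p|^q+h)$. Being unique and locally bounded, $a$ is continuous in all variables. The envelope theorem gives $D_pH=-a$ and $D_xH=-D_xL(a)$, and the first inequality follows.

The two bounds on $L$ give $c|p|^q-C_0h\le H\le|p||a|+C_0h$. Therefore $|p|^q\le C(|a|^{q'}+h)\le C(L(a)+Ch)$. This is the second inequality, since $L(a)=p\cdot D_pH-H$.

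Lastly, for any $a_0$ the function $p\mapsto H+p\cdot a_0$ has a minimum, at which $-D_pH=a_0$. So every point is a maximizer for some $p$. This means that $L$ has a supporting affine function at every point, and is convex.
\end{proof}

\begin{remark}\label{rmk:invariance}
The proof shows that $p\mapsto D_pH$ is onto $\R^n$ under A\ref{A:L}. The invariance theorems in \cite[Section 5]{GR} assume A\ref{A:L} together with a condition that bounds $D_pH\cdot Dd$ from above, uniformly in $p$, at points near $\partial\Omega$. Read literally these hypotheses are incompatible, so that problem calls for a separate formulation.
\end{remark}

Monotonicity enters the a priori estimates through a single inequality. If $\tilde\mu=\tilde\rho\otimes\delta_0$ with $\tilde\rho\in\D$, then $\Lambda(\tilde\mu)=0$, and A\ref{A:mono} and A\ref{A:L} give
\begin{equation}\label{eq:coercive}
\int L(t,x,a,\mu)\,d(\mu-\tilde\mu)\ge\int L(t,x,a,\tilde\mu)\,d(\mu-\tilde\mu)\ge C_0^{-1}\Lambda(\mu)^{q'}-2C_0.
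\end{equation}

\subsection{Fixed-Point Relation in $\mu$}\label{sec:mu}

\begin{lemma}\label{lem:mu}
For $t\in[0,T]$, $p\in C(\Ob;\R^n)$, and $\rho\in\D$, there is exactly one $\alpha\in C(\Ob;\R^n)$ with
$$\alpha=-D_pH(t,\cdot,p(\cdot),\mu),\qquad\mu=(I,\alpha)\#\rho.$$
The pair $(\alpha,\mu)$ depends continuously on $(t,p,\rho)$, where $\D$ carries the metric $d^*$, and
\begin{equation}\label{eq:mubound}
\Lambda(\mu)^{q'}\le C\Big(1+\int_\Omega|p|^q\rho\Big),\qquad\|\alpha\|_\infty\le C\big(1+\|p\|_\infty^{q-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Existence and bounds.} The map $S\alpha=-D_pH(t,\cdot,p,(I,\alpha)\#\rho)$ is continuous and compact on $C(\Ob;\R^n)$. Indeed, on bounded sets it factors through the compact set of measures in some $\M_R$ with first marginal $\rho$.

Suppose $\alpha=\sigma S\alpha$ with $0<\sigma\le1$, and let $\mu=(I,\alpha)\#\rho$. In the non-monotone case, A\ref{A:H} gives
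$$(1-\lambda_0)\Lambda(\mu)\le C_0\big(1+\|p\|_{L^q(\rho)}^{q-1}\big).$$
In the monotone case, $S\alpha(x)$ minimizes the convex function $a\mapsto L(t,x,a,\mu)+p(x)\cdot a$. Its value at $\alpha(x)=\sigma S\alpha(x)$ is therefore at most its value at $0$. By \eqref{eq:coercive} with $\tilde\rho=\rho$,
$$C_0^{-1}\Lambda(\mu)^{q'}-2C_0\le\int_\Omega|p||\alpha|\rho\le\|p\|_{L^q(\rho)}\Lambda(\mu).$$
Either way the first bound in \eqref{eq:mubound} holds, and the second follows from \eqref{eq:structure}. Schaefer's theorem gives a solution.

\textit{Uniqueness.} In the non-monotone case $S$ is a contraction. In the monotone case, take two solutions and let $\ell_i(a)=L(t,x,a,\mu_i)+p(x)\cdot a$, whose unique minimizer is $\alpha_i(x)$. By A\ref{A:mono},
$$\int_\Omega\big(\ell_1(\alpha_2)-\ell_1(\alpha_1)+\ell_2(\alpha_1)-\ell_2(\alpha_2)\big)\rho\le0.$$
Thus $\alpha_1=\alpha_2$ $\rho$-a.e. Hence $\mu_1=\mu_2$, and so $\alpha_1=\alpha_2$ everywhere.

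\textit{Continuity.} If $(t_j,p_j,\rho_j)\to(t,p,\rho)$, the $\mu_j$ stay in one $\M_R$. Along any subsequence with $\mu_j\to\mu$, the $\alpha_j$ converge uniformly to $\alpha=-D_pH(t,\cdot,p,\mu)$, and so $\mu=(I,\alpha)\#\rho$. Uniqueness identifies the limit.
\end{proof}

\subsection{Estimates for $u$}\label{sec:u}

In this subsection and the next, $0<\sigma\le1$ and $(u,m,\mu)$ is a strong solution of
\begin{equation}\label{eq:sigma}
\begin{cases}
Pu=\sigma\big(f(t,x,m(t))-H(t,x,Du,\mu(t))\big),\qquad u(T)=\sigma g(\cdot,m(T)),\\
m=m^{\sigma\alpha},\qquad\alpha=-D_pH(t,x,Du,\mu(t)),\qquad\mu(t)=(I,\alpha(t))\#m(t),
\end{cases}
\end{equation}
with the chosen boundary condition. No constant will depend on $\sigma$. We write $h(t)=1+\Lambda(\mu(t))^{q'}$, which is a continuous function.

\begin{proposition}\label{prop:u}
We have $\int_0^Th\,dt\le C$ and $\|u\|_\infty\le C\sigma$.
\end{proposition}

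\begin{proof}
Let $E=\iint_Q|\alpha|^{q'}m=\int_0^T(h-1)\,dt$. Write $H(t,x,Du,\mu)=H(t,x,0,\mu)+b\cdot Du$ with $b$ bounded. The maximum principle then gives
\begin{equation}\label{eq:max}
\sigma^{-1}\|u\|_\infty\le C+\int_0^T\|H(t,\cdot,0,\mu(t))\|_\infty\,dt.
\end{equation}
By \eqref{eq:structure} it remains to bound $E$. Identity \eqref{eq:duality} with drift $\sigma\alpha$ yields
\begin{equation}\label{eq:energy}
\iint_Q(Du\cdot D_pH-H)\,m\le C+\sigma^{-1}\int_\Omega u(0)m_0.
\end{equation}

In the non-monotone case, \eqref{eq:max}, \eqref{eq:energy}, and A\ref{A:H} give $\iint|Du|^qm\le C+(\lambda_1+C_0\lambda_2)E$. Taking $L^{q'}(m\,dx\,dt)$ norms in the bound on $D_pH$, we find
$$(1-\lambda_0)E^{1/q'}\le C+C_0\Big(\iint_Q|Du|^qm\Big)^{1/q'}\le C+C_0(\lambda_1+C_0\lambda_2)^{1/q'}E^{1/q'}.$$
The smallness condition in A\ref{A:H} now bounds $E$.

In the monotone case, let $\tilde m=m^0$ be the solution of \eqref{eq:FP} with zero drift. Since $-H\le L(t,x,0,\mu)$, identity \eqref{eq:duality} gives
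$$\sigma^{-1}\int_\Omega u(0)m_0\le C+\iint_QL(t,x,0,\mu)\,\tilde m.$$
The left side of \eqref{eq:energy} equals $\iint L(t,x,\alpha,\mu)m$. Hence $\int_0^T\!\int L(t,x,a,\mu)\,d(\mu-\tilde m\otimes\delta_0)\,dt\le C$, and \eqref{eq:coercive} bounds $E$.
\end{proof}

\subsection{Gradient Estimate}\label{sec:gradient}

Set $M=1+\|Du\|_\infty$. Let $B=M/2$ in the Neumann case and $B=\max_\Sigma|Du|$ in the Dirichlet case.

\begin{lemma}\label{lem:layer}
For every $k>16\kappa$, we have $|Du|^2\le B^2e^{-kd}+C_kM^{4/3}$ on $Q$.
\end{lemma}

\begin{proof}
Put $G(t,x,p)=H(t,x,p,\mu(t))-f(t,x,m(t))$, so that $Pu=-\sigma G(t,x,Du)$. The functions $G,D_xG,D_pG$ are continuous and obey \eqref{eq:structure}. Choose $C_1$ with
$$p\cdot D_pG-G+C_1h\ge c(|p|^q+h).$$
By Proposition \ref{prop:u} we can choose $C_2$ such that $z=u/\sigma+C_1\int_t^Th\,ds+C_2$ satisfies $1\le z\le C$. Let
$$\eta=\tfrac12B^2e^{-kd},\qquad W=|Du|^2-2\eta-Kz,$$
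where $K\ge1+\sup_\rho\|Dg(\cdot,\rho)\|_\infty^2$. It suffices to show that $W\le0$ when $K$ is a large multiple of $M^{4/3}$. Suppose that $\max_QW>0$.

\textit{Doubling.} Let $(t_\eps,x_\eps,y_\eps)$ maximize
$$\Phi_\eps(t,x,y)=\frac{2(u(t,x)-u(t,y))}\eps-\frac{|x-y|^2}{\eps^2}-\eta(x)-\eta(y)-Kz(t,y)$$
over $[0,T]\times\Ob\times\Ob$, and let $\xi_\eps=(x_\eps-y_\eps)/\eps$. Taking $x=y+\eps Du(t,y)$ with $y\in\Omega$ shows that $\liminf_{\eps\to0}\max\Phi_\eps\ge\max W>0$. As $u$ is Lipschitz in $x$, it follows that $\xi_\eps$ is bounded. Along a subsequence, $(t_\eps,x_\eps,y_\eps,\xi_\eps)\to(\bar t,\bar x,\bar x,\xi)$, and
$$\max\Phi_\eps\to W(\bar t,\bar x)-|\xi-p|^2,\qquad\text{where }p=Du(\bar t,\bar x).$$
Therefore $\xi=p$ and $W(\bar t,\bar x)>0$. In particular $|p|^2>K$, and so $\bar t<T$.

\textit{The boundary.} We claim that $x_\eps,y_\eps\in\Omega$ for small $\eps$. In the Dirichlet case $W<0$ on $\Sigma$, so $\bar x\in\Omega$. In the Neumann case, suppose that $x_\eps$ or $y_\eps$ lies on $\partial\Omega$. The outward normal derivative of $\Phi_\eps$ in that variable must be nonnegative. But $\partial_{\n}u=\partial_{\n}z=0$, so by \eqref{eq:kappa} this derivative is at most
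$$2\kappa|\xi_\eps|^2-\partial_{\n}\eta\le2\kappa M^2-kM^2/8<0.$$

\textit{The interior.} The function $v(t,y)=\Phi_\eps(t,y+\eps\xi_\eps,y)$ thus has a local maximum at $(t_\eps,y_\eps)\in[0,T)\times\Omega$. There $Dv=0$ and, by (L4), $Pv\ge0$. With $p_1=Du(t_\eps,x_\eps)$ and $p_2=Du(t_\eps,y_\eps)$, these two facts read
\begin{gather*}
\frac2\eps(p_1-p_2)=D\eta(x_\eps)+D\eta(y_\eps)+\frac K\sigma p_2,\\
\frac{2\sigma}\eps\big(G(t_\eps,x_\eps,p_1)-G(t_\eps,y_\eps,p_2)\big)+K\big(C_1h(t_\eps)-G(t_\eps,y_\eps,p_2)\big)\le\nu\Delta\eta(x_\eps)+\nu\Delta\eta(y_\eps).
\end{gather*}
Expand $G$ to first order in $(x,p)$, substitute the first relation, and let $\eps\to0$. At $(\bar t,\bar x,p)$ we obtain
$$K\,(p\cdot D_pG-G+C_1h)\le2\nu\Delta\eta-2\sigma\big(D_xG\cdot p+D_pG\cdot D\eta\big).$$
Now $\|\eta\|_{C^2}\le C_kM^2$, while \eqref{eq:structure} and Young's inequality give $|D_xG|+|p|(1+|D_pG|)\le C(|p|^q+h)$. Dividing by $|p|^q+h$ leaves
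$$cK\le CM+C_kM^2/|p|\le CM+C_kM^2K^{-1/2}.$$
This is false when $K$ is a large enough multiple of $M^{4/3}$.
\end{proof}

\begin{theorem}\label{thm:gradient}
Every strong solution of \eqref{eq:sigma} satisfies $\|Du\|_\infty\le C$.
\end{theorem}

\begin{proof}
In the Neumann case, Lemma \ref{lem:layer} gives $(M-1)^2\le M^2/4+CM^{4/3}$, and we are done. Consider the Dirichlet case, where $q\le2$, and let $N=\max h$.

\textit{A barrier.} We have $|Pu|\le C(|Du|^2+N)$ and $|u|\le C$. So for a large fixed $\gamma$, each of the functions $v=e^{\pm\gamma u}-1$ satisfies
$$Pv\le CN,\qquad v\le C,\qquad v(T)\le Cd,\qquad v|_\Sigma=0.$$
Let $j=j_0\sqrt N$, where $j_0\ge1+2\|\Delta d\|_\infty$ is so large that $|Dd|=1$ on $\{d\le1/j_0\}$. On the strip $\{d\le1/j\}$, the function $\psi=1-e^{-jd}$ satisfies
$$P\psi=\nu e^{-jd}(j^2-j\Delta d)\ge\nu N/6,\qquad jd/2\le\psi\le jd.$$
The maximum principle gives $v\le C\psi$ in the strip. Since $\pm\gamma u\le v$, we get $|u|\le Cjd$ there, and so $B^2\le CN$. Combining this with \eqref{eq:mubound} and Lemma \ref{lem:layer},
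\begin{equation}\label{eq:B}
B^2\le C\Big(1+\sup_t\int_\Omega|Du|^2m\Big)\le CB^2\sup_t\int_\Omega e^{-kd}m(t)+C_kM^{4/3},
\end{equation}
where $C$ does not depend on $k$.

\textit{Mass in the boundary layer.} Since $q'\ge2$, we have $\iint|\sigma\alpha|^2m\le\int_0^Th\le C$. By \eqref{eq:entropy}, $\int m\log(1+m)\le C$ at all times. Splitting $\Omega$ according to whether $m\le\sqrt k$, we find
$$\int_\Omega e^{-kd}m(t)\le\sqrt k\int_\Omega e^{-kd}+\frac C{\log(1+\sqrt k)}\le\frac C{\sqrt k}+\frac C{\log(1+\sqrt k)}.$$
Fix $k$ so large that the coefficient of $B^2$ on the right of \eqref{eq:B} is at most $1/2$. Then $B^2\le CM^{4/3}$, and Lemma \ref{lem:layer} gives $(M-1)^2\le CM^{4/3}$.
\end{proof}

\begin{remark}
The boundary estimate in \cite[Section 2.4]{GR} treats the growth constant of $H$ as independent of $\mu$. At that stage, however, $h$ is controlled only in $L^1(0,T)$. The entropy step above accounts for this dependence.
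\end{remark}

\subsection{Existence}

\begin{theorem}\label{thm:existence}
Assume A\ref{A:data}, and either A\ref{A:H}--\ref{A:contraction} or A\ref{A:L}--\ref{A:mono}. Then \eqref{eq:MFGC} has a strong solution with Neumann conditions for every $q>1$, and with Dirichlet conditions for $1<q\le2$.
\end{theorem}

\begin{proof}
Let $X=C^{1/4}(Q;\R^n)\times C(Q;\R^n)$. Given $(p,b)\in X$, put $m=m^b$, and let $(\alpha(t),\mu(t))$ be given by Lemma \ref{lem:mu} for $(t,p(t),m(t))$. Use (L1) to solve
$$Pv=f(t,x,m(t))-H(t,x,p,\mu(t)),\qquad v(T)=g(\cdot,m(T)),$$
with the boundary condition. Define $\mathcal T(p,b)=(Dv,\alpha)$.

\textit{Compactness.} Let $(p,b)$ range over a bounded set. By Lemma \ref{lem:FP}, the paths $t\mapsto(t,p(t),m(t))$ are equicontinuous in $[0,T]\times C(\Ob;\R^n)\times(\D,d^*)$. They stay in a compact subset, because the $m(t)$ are bounded in $L^2$. The map of Lemma \ref{lem:mu} is uniformly continuous on this subset. So $\mu$ is continuous in time and, by Arzel\`a-Ascoli, $\alpha$ ranges over a relatively compact subset of $C(Q;\R^n)$. By \eqref{eq:mubound}, \eqref{eq:structure}, and (L1), $Dv$ is bounded in $C^{1/3}$, hence relatively compact in $C^{1/4}$.

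\textit{Continuity.} If $(p_j,b_j)\to(p,b)$, then $m_j\to m$ in $C([0,T];L^2)$ by \eqref{eq:stab}. The uniform continuity just noted gives $(\alpha_j,\mu_j)\to(\alpha,\mu)$ uniformly. The source term and terminal datum for $v_j$ therefore converge in $L^2$. So $Dv_j\to Dv$ in $L^2(Q)$, and by compactness in $C^{1/4}$.

\textit{Bound for fixed points.} If $(p,b)=\sigma\mathcal T(p,b)$, then $u=\sigma v$ has gradient $p$, and $(u,m,\mu)$ solves \eqref{eq:sigma}. Theorem \ref{thm:gradient} bounds $\|p\|_\infty$. Then \eqref{eq:mubound} bounds $\|b\|_\infty$, and \eqref{eq:structure} and (L1) bound $\|p\|_{C^{1/4}}$.

Schaefer's theorem yields a fixed point, that is, a solution of \eqref{eq:sigma} with $\sigma=1$.
\end{proof}

\subsection{Bootstrapping}\label{sec:bootstrap}

\begin{theorem}\label{thm:classical}
Assume A\ref{A:data}--\ref{A:contraction} and A\ref{A:Holder}, and let $(u,m,\mu)$ be a strong solution. In the Neumann case $u\in C^{1,2}(Q)$. In the Dirichlet case $u\in C^{1,2}(Q\setminus(\{T\}\times\partial\Omega))$, and $u\in C^{1,2}(Q)$ if and only if
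\begin{equation}\label{eq:compat}
\nu\Delta g(x,m(T))=H\big(T,x,Dg(x,m(T)),\mu(T)\big)\qquad\text{for }x\in\partial\Omega.
\end{equation}
\end{theorem}

\begin{proof}
By (L1), $u$ and $Du$ are H\"older continuous. By A\ref{A:Holder}, $\alpha$ is then H\"older continuous in $x$, uniformly in $t$. To compare two times, pass from $\mu(t)$ to $\mu(s)$ through $(I,\alpha(t))\#m(s)$. Then A\ref{A:contraction}, A\ref{A:Holder}, and Lemma \ref{lem:FP} give, for some $\gamma>0$,
$$\|\alpha(t)-\alpha(s)\|_\infty\le C|t-s|^\gamma+L_1\|\alpha(t)-\alpha(s)\|_\infty.$$
So $\alpha$ is H\"older continuous on $Q$. For $\varphi$ as in the definition of $d^*$,
$$\int\varphi\,d(\mu(t)-\mu(s))\le\|\alpha(t)-\alpha(s)\|_\infty+\int_\Omega\varphi(x,\alpha(s,x))\,(m(t)-m(s)),$$
and \eqref{eq:time} shows that $\mu$ is H\"older continuous in time. Since $H$ is locally Lipschitz in $(x,p)$, it follows from A\ref{A:Holder} that $Pu=-H(t,x,Du,\mu(t))$ is H\"older continuous on $Q$.

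Now (L2) gives $u\in C^{1,2}(Q)$ in the Neumann case, and in the Dirichlet case when \eqref{eq:compat} holds. Without \eqref{eq:compat}, (L2) still applies to $(T-t)u$ and to $\chi u$ for $\chi\in C_c^\infty(\Omega)$, which gives regularity away from $\{T\}\times\partial\Omega$. Conversely, if $u\in C^{1,2}(Q)$ vanishes on $\Sigma$, then so does $u_t$, and the equation at $t=T$ gives \eqref{eq:compat}.
\end{proof}

\begin{remark}\label{rmk:corner}
The data $H=1+|p|^2/2$ and $f=g=0$ satisfy all the non-monotone hypotheses of \cite{GR}, with $q=C_0=2$, $\lambda_0=1/2$, and $\lambda_1=\lambda_2=0$. For them \eqref{eq:compat} reads $0=1$. So the corner must be excluded from the $C^{1,2}(Q)$ regularity asserted there for the Dirichlet problem.
\end{remark}

\section{Uniqueness}\label{sec:uniqueness}

In this section we assume A\ref{A:data} and the continuity of $H$ and $D_pH$, but no growth conditions. Both results hold for either boundary condition. We start with monotone couplings.

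\begin{theorem}\label{thm:uniq1}
Suppose that \eqref{eq:Legendre} holds with $L$ continuous and with unique maximizer $-D_pH$, as it does under A\ref{A:L}. Assume A\ref{A:mono} and, for all $t$ and $\rho_1,\rho_2\in\D$,
$$\int_\Omega\big(f(t,x,\rho_1)-f(t,x,\rho_2)\big)(\rho_1-\rho_2)\ge0,\qquad\int_\Omega\big(g(x,\rho_1)-g(x,\rho_2)\big)(\rho_1-\rho_2)\ge0.$$
Then \eqref{eq:MFGC} has at most one strong solution.
\end{theorem}

\begin{proof}
Given two solutions, define for $i,j\in\{1,2\}$
\begin{align*}
J_{ij}&=\int_\Omega g(x,m_i(T))\,m_j(T)+\iint_Q\big(f(t,x,m_i)+L(t,x,\alpha_j,\mu_i)\big)m_j,\\
R_{ij}&=L(t,x,\alpha_j,\mu_i)+\alpha_j\cdot Du_i+H(t,x,Du_i,\mu_i).
\end{align*}
Then $R_{ij}\ge0$, with equality exactly where $\alpha_i=\alpha_j$. Identity \eqref{eq:duality} says that $J_{ij}=\int u_i(0)m_0+\iint R_{ij}m_j$. By monotonicity,
$$\iint_Q(R_{12}m_2+R_{21}m_1)=J_{12}-J_{11}+J_{21}-J_{22}\le0.$$
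Hence $m_2\alpha_1=m_2\alpha_2$ a.e. So $m_2$ solves \eqref{eq:FP} with drift $\alpha_1$, which gives $m_1=m_2$ and then $\mu_1=\mu_2$. Finally $u_1-u_2$ solves a linear equation with bounded drift and zero data, so it vanishes.
\end{proof}

Without monotonicity we have uniqueness over short horizons. Here the data are given on a fixed time interval and are restricted to $[0,T]$.

\begin{theorem}\label{thm:uniq2}
Let $f=0$, and let $D_pH$ be Lipschitz in $p$, uniformly over $|p|\le R$ and $\mu\in\M_R$ for each $R$. Suppose there are $C_0>0$ and $L_1<1$ such that, for $\rho_i\in\D$, $\alpha_i\in C(\Ob;\R^n)$, and $\mu_i=(I,\alpha_i)\#\rho_i$,
\begin{align*}
\|g(\cdot,\rho_1)-g(\cdot,\rho_2)\|_{C^{1+\beta}}&\le C_0d^*(\rho_1,\rho_2),\\
|H(t,x,p,\mu_1)-H(t,x,p,\mu_2)|&\le C_0\|\alpha_1-\alpha_2\|_\infty+C_0d^*(\rho_1,\rho_2),\\
|D_pH(t,x,p,\mu_1)-D_pH(t,x,p,\mu_2)|&\le L_1\|\alpha_1-\alpha_2\|_\infty+C_0d^*(\rho_1,\rho_2).
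\end{align*}
Then for each $R$ there is $T_0>0$ such that, for $T\le T_0$, at most one strong solution satisfies $\|Du\|_\infty\le R$. If A\ref{A:H} also holds, with $q\le2$ in the Dirichlet case, then there is exactly one strong solution for all small $T$.
\end{theorem}

\begin{proof}
Let $T\le1$, and take two solutions with $\|Du_i\|_\infty\le R$. Comparing $\mu_i(t)$ with $m_0\otimes\delta_0$ in the third inequality gives $(1-L_1)\|\alpha_i\|_\infty\le C_R$. It likewise bounds $D_pH(t,x,p,\mu_i(t))$ for $|p|\le R$.

Put $A=\|\alpha_1-\alpha_2\|_\infty$ and $U=\|Du_1-Du_2\|_\infty$. By \eqref{eq:stab}, $d^*(m_1(t),m_2(t))\le C_R\sqrt T A$. The formula for $\alpha_i$, and (L3) applied to $u_1-u_2$, now give
$$(1-L_1)A\le C_RU+C_R\sqrt T A,\qquad U\le C_R\sqrt T(A+U).$$
For small $T$ this forces $A=U=0$, and the solutions coincide.

For the last statement, the third inequality implies A\ref{A:contraction}. Theorem \ref{thm:existence} therefore provides a solution, and Theorem \ref{thm:gradient} provides one $R$ that is valid for all solutions and all $T\le1$.
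\end{proof}

\end{document}
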